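# Replay and Checkpoints Multiply: Near-Tight Memory Bounds for Task-Aware Convex Continual Meta-Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual Meta-Learning (CML) rests on the premise that an old task can be relearned from a few fresh samples. We determine how much memory this takes for convex Lipschitz losses on the unit ball of $\mathbb R^d$, when $d$ is large and the index of the old task is known. A learner sees $T$ tasks once, with $m$ samples each, and keeps $n$ examples and $B$ further bits. It then relearns a past task from $m$ new samples. If the tasks share a minimizer, the minimax excess risk, averaged over past tasks, is of order $n_{\rm eff}^{-1/2}$, where
$$n_{\rm eff}=\min\{mT,\ (m+n)B/d\}.$$
This holds up to a factor $O(\sqrt{\log(2+n/m)})$, provided $B\gtrsim d\log(2+n/m)$ and $d\gtrsim n_{\rm eff}\log d$. Thus the number of stored examples and the number of stored models multiply. The lower bound applies to all algorithms. We extend the result to shifting environments, given enough memory for each environment. We also treat examples of $s$ bits whose storage is charged to the learner. For long streams with $m\ll\epsilon^{-2}\ll d\ll s/\epsilon^2$, the total memory needed for error $\epsilon$ is $\tilde\Theta(\min\{d/(m\epsilon^2),\sqrt{sd}/\epsilon\})$ bits.

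## 1 Introduction

A continual learner needs plasticity to learn new tasks and stability to retain old ones. CML relaxes the second requirement: the learner may forget a task if a few fresh samples restore its performance [1–4].

Chen, Shui, Han and Marchand [1] asked which factors govern stability and plasticity in CML, and how an algorithm should balance them. They bounded the Average Excess Risk (AER) of a learner that stores one meta-parameter, and left guarantees for memory-based methods open. The AER, however, evaluates each task when it arrives. It does not measure whether the task can be recovered later.

Two questions therefore remain. *(1) How much must a learner store for few-shot recovery to work? (2) Should it store examples or models?* The second question has been studied empirically [5]. We answer both for convex Lipschitz losses in high dimension, with the task index known at recovery and the risk averaged over past tasks.

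**A product law for stability** Theorem 5.1 gives the minimax recovery risk up to a factor $O(\sqrt{\log(2+n/m)})$, assuming room for a constant number of checkpoints per environment. Beyond the usual task variance and path length, the rate depends on one quantity: the available examples $m+n$ *times* the number $B/d$ of bits per parameter, capped by the total sample size.

**A lower bound for every learner** The lower bound allows arbitrary encodings, arbitrary buffer selection and unlimited computation. It holds even when one model minimizes every task. Without replay, a learner that keeps $O(1)$ vectors at logarithmic precision can have vanishing AER. Yet in high dimension, its worst-case recovery risk is within a logarithmic factor of learning from scratch.

**An algorithm with near-optimal total memory** Our algorithm repeatedly fills its buffer, consolidates it into checkpoints and empties it. Consider a long stream with a shared minimizer, $m=1$, $\epsilon^{-2}\ll d$ and examples of $d$ bits. Then $\tilde\Theta(d/\epsilon)$ bits are necessary and sufficient for error $\epsilon$ (Theorem 6.1). Replay with a single stored model needs $\tilde\Omega(d/\epsilon^2)$ bits.

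## 2 Related work

**Continual learning** Knoblauch et al. [6] show that exact continual learning generally requires perfect memory. The closest lower bound is due to Chen, Papadimitriou and Peng [7], who construct PAC classes for which memory must grow linearly with the number of tasks. Their predictor receives neither a task index nor fresh samples, so their bound does not apply here. Evron et al. [8] analyze the forgetting of sequential fitting on jointly realizable regression tasks.

**Meta-learning and CML** Rates in terms of task variance, and in some cases path length, are known for the risk or regret at arrival [1, 9, 10]. Fast recovery of old tasks is advocated in [2, 3] and measured in [4]. We know of no earlier matching bounds for it that account for both replay and stored models.

**Memory lower bounds** Dagan et al. [11] prove quadratic space bounds for streaming linear prediction. Xu [12] determines the bits needed to protect old regression tasks during a model update. In both works one output must serve all the relevant data. Our learner may return a different model for each task.

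**Borrowed techniques** Our meta-update is the proximal form of Reptile [13, 14]. Its one-step analysis follows minibatch-prox [15] and standard stability arguments [16, Ch. 13], and the quantizer follows [17]. The lower bound uses the index problem [18], together with the idea from [7] that a later task selects which earlier information matters. Counting arguments for random subspaces appear in [11, 12]. The new ingredients are the consolidation schedule and a family of convex tasks on which buffer and checkpoints fail simultaneously.

## 3 Problem setup

Let $\mathcal W$ be the unit Euclidean ball in $\mathbb R^d$, $d\ge2$. The loss $\ell:\mathcal W\times\mathcal Z\to[0,2]$ is convex and 1-Lipschitz in $w$. Task distributions $\mu_1,\dots,\mu_T$ are fixed in advance. We write $\mathcal L_t$ for the risk under $\mu_t$, $\mathcal L_t^*$ for its minimum over $\mathcal W$, and $\mathcal L_S$ for the empirical risk on a sample $S$. Logarithms are binary, and $c,C$ denote positive absolute constants.

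The horizon consists of $N\le T/2$ slots of equal length. To avoid rounding, $T$ and $N$ are powers of two. The class $\mathcal P(N,V,P)$ contains the task sequences that admit minimizers $w_t^*$ and reference points $\phi_t^*\in\mathcal W$, constant on each slot, with
$$\frac1T\sum_{t=1}^T\|w_t^*-\phi_t^*\|^2\le V^2,\qquad \sum_{t<T}\|\phi_{t+1}^*-\phi_t^*\|\le P .$$
We take $V\le1$ and $P\le2(N-1)$, since larger values add no sequences. These quantities correspond to the slot variance and path length of [1], which are defined there through base learner outputs. Tasks within a slot need not be i.i.d., and quadratic growth is not assumed. The case $V=P=0$ means that all tasks share a minimizer.

### 3.1 Base learner

Our algorithm uses Regularized Loss Minimization with bias $\phi\in\mathbb R^d$:
$$\mathcal A(\phi,S)=\arg\min_{w\in\mathcal W}\ \mathcal L_S(w)+\frac{\|w-\phi\|^2}{2\gamma}.$$
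The lower bounds do not restrict the base learner.

### 3.2 Meta learner

Between tasks, the state of an **$(n,B)$-learner** consists of a string of $B$ bits and a buffer, which is a list of at most $n$ examples. At time $t$ the learner receives $t$ and an independent sample $S_t\sim\mu_t^m$. It writes a new string and selects a new buffer from the old buffer and $S_t$.

Computation and working space within a task are unrestricted. The learner knows $\ell$ and all problem parameters. It may read a random seed, independent of the data, at any time.

### 3.3 Recovery objective

After the last task, the learner receives an index $t$ and a fresh sample $S_t'\sim\mu_t^m$. From these and its final state it outputs $\hat W_t\in\mathcal W$. Recovery does not change the state. The **Backward Average Excess Risk** is
$$\mathrm{BAER}=\frac1T\sum_{t=1}^T\mathbb E\big[\mathcal L_t(\hat W_t)-\mathcal L_t^*\big].$$
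Its minimax value is
$$\mathcal E=\sup_{\mathcal Z,\ell}\ \inf_{(n,B)\text{-learners}}\ \sup_{\mathcal P(N,V,P)}\mathrm{BAER}.$$
The AER is the same average for the models output at arrival. Hence $\mathrm{BAER}-\mathrm{AER}$ is the forgetting that remains after few-shot recovery.

## 4 Balancing replay and checkpoints

### 4.1 An illustrative example

Take many unit vectors $\theta_1,\dots,\theta_Q$ with pairwise inner products at most $1/2$. A model is a pair $(y,y_0)$ consisting of a vector and a scalar. The first task holds a random table $\sigma\in\{\pm1\}^Q$ and requires
$$\sigma(a)\,y_0\ge4\langle\theta_a,y\rangle-3\quad\text{for all }a.$$
The origin solves it. The second task requires $y=\theta_q$ for a random index $q$.

The point $(\theta_q,\sigma(q))$ solves both tasks. But the learner sees $\sigma$ before it knows which entry matters. To serve the first task reliably, it must either keep the table until $q$ arrives or keep a model that predates the second task.

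Now chain $K$ such steps in each of $J$ blocks of coordinates, and rotate each block randomly so that models are expensive to describe. This gives a $K\times J$ grid. One buffer position, reused over time, protects one column. One checkpoint protects one row. If $J\gg m+n$ and $K\gg B/d$, most cells are unprotected, and each has loss of order $1/\sqrt{KJ}$ after scaling into the unit ball. Appendix B proves that no encoding avoids this loss.

### 4.2 Consolidation algorithm

Algorithm 1 divides the horizon into $k$ equal windows and reuses the whole buffer in each. It runs two separate chains of meta-parameters, so that every task is served by a chain that never read its data. The map $\mathrm{rd}$ is an unbiased quantizer, defined in Appendix A.2.

> **Algorithm 1** Replay, consolidate, discard
>
> **Input:** number of windows $k$, number of reads $b\le T/(2k)$, step size $\gamma$. Each chain starts at $\phi_1=0$.
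>
> **For** each window $j=1,\dots,k$:
>
> 1. Use the seed to order the window's task indices uniformly at random. Assign the first half of this order to one chain and the second half to the other.
> 2. Each chain selects the first $b$ indices $t_1,\dots,t_b$ of its half. Their datasets enter the buffer as they arrive.
> 3. At the window's last task, each chain sets $\psi_0=\phi_j$ and computes
> $$w_i=\mathcal A(\psi_{i-1},S_{t_i}),\qquad \psi_i=\tfrac12(\psi_{i-1}+w_i),\qquad i=1,\dots,b.$$
> 4. With $\bar\psi=\frac1b\sum_{i=0}^{b-1}\psi_i$, each chain stores the two quantized vectors that define
> $$\hat\phi_j=\phi_j+\mathrm{rd}(\bar\psi-\phi_j),\qquad \phi_{j+1}=\Pi_{\mathcal W}\big(\phi_j+\mathrm{rd}(\psi_b-\phi_j)\big).$$
> The buffer is then emptied.
>
> **Recovery** of task $t$ in window $j$: output $\mathcal A(\hat\phi_j,S_t')$, using the chain whose half does not contain $t$.

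If $b=1$, each chain computes its update when its selected task arrives, so no buffer is needed.

## 5 Main theorem

**Theorem 5.1.** *Let $\lambda=\log(2+n/m)$ and $n_{\rm eff}=\min\{mT,(m+n)B/d\}$. Assume $B\ge CNd\lambda$ and $d\ge Cn_{\rm eff}\log d$. Then*
$$c\left(\frac V{\sqrt m}+\sqrt{\frac{1+P}{n_{\rm eff}}}\right)\ \le\ \mathcal E\ \le\ C\left(\frac V{\sqrt m}+\sqrt{\frac{\lambda(1+P)}{n_{\rm eff}}}\right).$$
*Algorithm 1 attains the upper bound.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. They match up to constants when $n=O(m)$.

**Factors that govern stability** (a) Task variance costs $V/\sqrt m$, whatever the memory. (b) Environment shift enters through the factor $1+P$. (c) Memory acts by replacing the total sample size $mT$ with $(m+n)B/d$. A buffered example is worth about as much as a recovery sample in this term, and every additional checkpoint increases the value of both.

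Plasticity is much cheaper. The next bound is of a standard type (cf. [9, 10, 15]) and is included for comparison.

**Proposition 5.2.** *On $\mathcal P(N,V,P)$, a learner with no buffer and $O(d\log(dT))$ bits achieves*
$$\mathrm{AER}\le C\left(V/\sqrt m+\sqrt{(1+P)/(mT)}\right).$$

*Remark 5.3.* Suppose $N=1$, $V=P=0$ and $d\ge Cm\log^2d$, and let $T$ be polynomial in $d$. One vector with $O(\log d)$ bits per coordinate then gives $\mathrm{AER}=O(1/\sqrt{mT})$. By Theorem 5.1, every learner with that much memory and no buffer has worst-case $\mathrm{BAER}=\Omega(1/\sqrt{m\log d})$. Learning from scratch already gives $O(1/\sqrt m)$. The lower bound applies to the algorithm of [1] at this precision. It does not contradict the results there, which concern the AER.

## 6 Results on specific loss classes

### 6.1 Examples of finite size

We now charge all storage in bits. Let $\mathcal E_s$ be the minimax value for $N=1$, $V=P=0$ and $n=0$, with the supremum restricted to $|\mathcal Z|\le2^s$. The learner may spend its $B$ bits on examples, models or anything else.

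**Theorem 6.1.** *Let $n_s=(m+B/s)B/d$. If $B\ge Cd\log d$, $d\ge Cn_s\log^3d$ and $T\ge Cn_s$, then*
$$\frac{c}{\sqrt{n_s}\,\log d}\ \le\ \mathcal E_s\ \le\ C\sqrt{\frac{\log d}{n_s}}.$$
*Algorithm 1 attains the upper bound by splitting its memory equally between examples and checkpoints.*

**Memory for a target error** Suppose $m\ll\epsilon^{-2}\ll\min\{d,T\}$ and $d\ll s/\epsilon^2$, where $\ll$ requires a gap of a fixed power of $\log d$. Solving $n_s\approx\epsilon^{-2}$ shows that the memory needed for $\mathrm{BAER}\le\epsilon$ is
$$\tilde\Theta\left(\min\left\{\frac d{m\epsilon^2},\ \frac{\sqrt{sd}}{\epsilon}\right\}\right)\ \text{bits},$$
where $\tilde\Theta$ hides powers of $\log d$. The second expression is the geometric mean of the size $d$ of one model and the size $s/\epsilon^2$ of one training set.

### 6.2 Smooth losses with interpolation

The product law does not depend on non-smoothness.

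**Theorem 6.2.** *Define $\mathcal E$ instead over losses that are nonnegative, convex and 1-smooth on $\mathbb R^d$, and over sequences in $\mathcal P(N,V,P)$ with $\mathcal L_t^*=0$ for all $t$. Under the assumptions of Theorem 5.1,*
$$c\left(\frac{V^2}m+\frac{1+P}{n_{\rm eff}}\right)\le\mathcal E\le C\left(\frac{V^2}m+\frac{\lambda(1+P)}{n_{\rm eff}}\right).$$

Both theorems are proved in Appendix C.

## 7 Conclusion

For high-dimensional convex tasks with known indices, average few-shot recovery is governed by the product of available examples and stored models. A shared minimizer makes plasticity cheap, but it does not make stability cheap.

**Limitations** The upper bounds use the task index, and the step size in Theorem 5.1 is tuned to $V$ and $P$. They control the average over tasks, not the worst task. The hard sequences are not i.i.d. within a slot, so i.i.d. environments may need less memory. The low-dimensional regime and the logarithmic gaps remain open.

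# Appendix

## A Upper bounds in Section 5

### A.1 One step of the base learner

Put $\xi=4\gamma^2/m$ and
$$h_t(\phi)=\min_{u\in\mathcal W}\big\{2\gamma(\mathcal L_t(u)-\mathcal L_t^*)+\|u-\phi\|^2\big\}.$$

**Lemma A.1.** *Fix $\phi,\phi',\phi^*\in\mathbb R^d$. Let $S\sim\mu_t^m$, $w=\mathcal A(\phi,S)$ and $\phi^+=(\phi+w)/2$. Then:*

*(a) $2\gamma\,\mathbb E[\mathcal L_t(w)-\mathcal L_t^*]\le h_t(\phi)+\xi$.*

*(b) $h_t$ is convex, and $h_t(\phi')\le2h_t(\phi)+2\|\phi'-\phi\|^2$.*

*(c) $h_t(\phi)+\frac14\mathbb E\|w-\phi\|^2\le2\|\phi-\phi^*\|^2-2\mathbb E\|\phi^+-\phi^*\|^2+4\|w_t^*-\phi^*\|^2+\xi$.*

*Proof.* The objective of $\mathcal A$ is $1/\gamma$-strongly convex. So for all $u\in\mathcal W$,
$$2\gamma(\mathcal L_S(w)-\mathcal L_S(u))+\|w-\phi\|^2\le\|\phi-u\|^2-\|w-u\|^2.\tag{1}$$
Let $w'$ be the output after one example $z$ of $S$ is replaced by an independent copy $z'$. Adding (1) for the two samples gives
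$$\|w-w'\|^2\le\frac\gamma m\big[\ell(w',z)-\ell(w,z)+\ell(w,z')-\ell(w',z')\big].\tag{2}$$
Thus $\|w-w'\|\le2\gamma/m$. By symmetry,
$$\mathbb E[\mathcal L_t(w)-\mathcal L_S(w)]=\mathbb E[\ell(w',z)-\ell(w,z)]\le2\gamma/m.$$
Taking expectations in (1) yields
$$2\gamma\,\mathbb E[\mathcal L_t(w)-\mathcal L_t(u)]+\mathbb E\|w-\phi\|^2\le\|\phi-u\|^2-\mathbb E\|w-u\|^2+\xi.\tag{3}$$
Choosing $u$ to attain $h_t(\phi)$ proves (a).

For (b), $h_t$ is a partial minimum of a jointly convex function. The inequality follows from $\|u-\phi'\|^2\le2\|u-\phi\|^2+2\|\phi-\phi'\|^2$ and $\mathcal L_t\ge\mathcal L_t^*$.

For (c), take $u=w_t^*$ in (3). The left side is then at least $h_t(\phi)$. With $r=\|w-\phi\|$, expansion gives
$$\|\phi-w_t^*\|^2-\|w-w_t^*\|^2=2\|\phi-\phi^*\|^2-2\|\phi^+-\phi^*\|^2-\tfrac12r^2+2\langle w-\phi,w_t^*-\phi^*\rangle.$$
The last term is at most $r^2/4+4\|w_t^*-\phi^*\|^2$. ∎

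### A.2 Quantizer and parameters

Given $v$ with $\|v\|\le2$, let $\rho$ be the smallest integer power of two that is at least $\max\{\|v\|/(2b),(kb)^{-1/2}\}$. Define $\mathrm{rd}(v)$ by rounding each coordinate, randomly and without bias, to an adjacent multiple of $\rho/\sqrt d$. Then
$$\mathbb E\|\mathrm{rd}(v)-v\|^2\le\frac{\rho^2}4\le\frac{\|v\|^2}{4b^2}+\frac1{kb}.\tag{4}$$
The integer vector $\sqrt d\,\mathrm{rd}(v)/\rho$ has $\ell_1$ norm at most $(2b+1)d$. There are at most $2^d\binom{(2b+2)d}d\le(2e(2b+2))^d$ such vectors, and at most $1+\log(kb)$ values of $\rho$. If $kb\le d$, then $\mathrm{rd}(v)$ can therefore be stored in $C_0d\log(2b)$ bits, for an absolute constant $C_0\ge1$.

Let $k$ be the largest power of two not exceeding $\min\{T/2,\ B/(4C_0d\lambda)\}$, and let
$$b=\max\big\{1,\ \min\{\lfloor n/(2m)\rfloor,\ T/(2k)\}\big\}.$$
Then $kb\le n_{\rm eff}\le d$ and $\log(2b)\le\lambda$, so the $4k$ quantized vectors fit in $B$ bits. If $b\ge2$, the buffer holds at most $2bm\le n$ examples. Also $k\ge N$, so each window lies in one slot.

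We claim that
$$mkb\ge c\,n_{\rm eff}/\lambda.\tag{5}$$
If $b=T/(2k)$, then $mkb=mT/2$. Otherwise $k<T/2$, so $k>B/(8C_0d\lambda)$. In that case also $n<2m(b+1)\le4mb$, so $mb\ge(m+n)/5$. This proves (5).

### A.3 Proof of the upper bound in Theorem 5.1

Fix a chain and a window $j$. Let $u_j$ be the value of $\phi_t^*$ on the window, and let $V_j^2$ be the window average of $\|w_t^*-u_j\|^2$. Put
$$G=\mathbb E\sum_{i=1}^b\|w_i-\psi_{i-1}\|^2,\qquad\Delta_j=\mathbb E\|\phi_j-u_j\|^2-\mathbb E\|\phi_{j+1}-u_j\|^2.$$
Each of the two vectors passed to $\mathrm{rd}$ has norm at most $\frac12\sum_i\|w_i-\psi_{i-1}\|$. By Cauchy–Schwarz and (4), its mean squared quantization error is at most
$$\nu=\frac G{16b}+\frac1{kb}.$$
Since rounding is unbiased and projection is nonexpansive,
$$\mathbb E\|\phi_{j+1}-u_j\|^2\le\mathbb E\|\psi_b-u_j\|^2+\nu.$$

Let $t$ be uniform on the half of the window that this chain serves. Condition on $\phi_j$, on $t_1,\dots,t_{i-1}$ and on their datasets. This fixes $\psi_{i-1}$, and leaves both $t$ and $t_i$ uniform on the remaining tasks of the window. Hence $\mathbb Eh_t(\psi_{i-1})=\mathbb Eh_{t_i}(\psi_{i-1})$.

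Given the indices, $S_{t_i}$ is independent of $\psi_{i-1}$. Summing Lemma A.1(c) therefore gives
$$\sum_{i=1}^b\mathbb Eh_t(\psi_{i-1})+\frac G4\le2\Delta_j+2\nu+4bV_j^2+b\xi.$$
By Lemma A.1(b),
$$\begin{aligned}b\,\mathbb Eh_t(\hat\phi_j)&\le2\sum_{i=1}^b\mathbb Eh_t(\psi_{i-1})+2b\nu\\&\le4\Delta_j+8bV_j^2+2b\xi+6b\nu-G/2\\&\le4\Delta_j+8bV_j^2+2b\xi+6/k.\end{aligned}$$
All $\phi_j$ and $u_j$ lie in the unit ball, and $\phi_1=0$. Telescoping gives $\sum_j\Delta_j\le1+4P$. With $H^2=V^2+(1+P)/(kb)$, we obtain
$$\frac1k\sum_{j=1}^k\mathbb Eh_t(\hat\phi_j)\le16H^2+2\xi,\tag{6}$$
where $t$ denotes the random served task of window $j$.

Average over the two chains and apply Lemma A.1(a) to the fresh sample. This gives $2\gamma\,\mathrm{BAER}\le16H^2+12\gamma^2/m$. The choice $\gamma=H\sqrt m$ yields $\mathrm{BAER}\le14H/\sqrt m$, and (5) completes the proof. ∎

### A.4 Proof of Proposition 5.2

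Start at $\phi_1=0$ and output $w_t=\mathcal A(\phi_t,S_t)$. Round $(\phi_t+w_t)/2$ without bias to the grid of spacing $(dT)^{-1/2}$, store the result, and let $\phi_{t+1}$ be its projection onto $\mathcal W$. This takes $O(d\log(dT))$ bits and adds variance at most $1/(4T)$ per step. Lemma A.1(a,c) and the same telescoping give
$$2\gamma\,\mathrm{AER}\le\frac{3+8P}T+4V^2+\frac{8\gamma^2}m.$$
Optimizing over $\gamma$ proves the claim. ∎

## B Lower bound in Section 5

Let $R$ be the largest power of two not exceeding $1+P/2$. Then $(1+P)/4\le R\le N$. Split the horizon into $R$ equal *runs*. If the tasks in each run share a minimizer, the sequence belongs to $\mathcal P(N,0,P)$.

We draw instances at random. A lower bound on the expected BAER then implies the same bound on some instance.

### B.1 The statistical terms

**Lemma B.1.** *If $d\ge4m$, then $\mathcal E\ge V/(4\sqrt m)$. If $d\ge4mT$, then $\mathcal E\ge\frac14\sqrt{R/(mT)}$.*

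*Proof.* Split the horizon into groups of $M$ consecutive tasks and let $J=4mM$. For each group, independently draw $a$ uniformly from $\{\pm r/\sqrt J\}^J$. An example is $(i,a_i)$ with $i$ uniform in $[J]$, and its loss is $|w_i-a_i|$. The vector $a$, padded with zeros, has norm $r$ and zero risk.

The group's training data and one recovery sample reveal at most $mM+m\le J/2$ coordinates. Each unrevealed coordinate has expected loss at least $r/\sqrt J$. So the expected BAER is at least $r/(4\sqrt{mM})$.

For the first claim take $M=1$, $r=V$ and $\phi_t^*=0$. For the second take $M=T/R$ and $r=1$. ∎

### B.2 The memory term

**Proposition B.2.** *Assume $B\ge Rd$, $T\ge2^{11}B/d$ and $d\ge C(m+n)(B/d)\log d$. There are a loss and a distribution on $\mathcal P(N,0,P)$ under which every $(n,B)$-learner has expected BAER at least*
$$c\sqrt{\frac{Rd}{(m+n)B}}.$$
*This remains true if the training samples $S_t$ are arbitrarily large. Each example can be encoded in $C_1B\log^2d/(m+n)$ bits, for an absolute constant $C_1$.*

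**Parameters** Set
$$J=16(m+n),\qquad D=\lfloor d/J\rfloor,\qquad Q=\lceil2^{10}B/J\rceil.$$
Let $K$ be the power of two in $[2^{10}B/d,\ 2^{11}B/d)$, and let $\kappa=K/R\ge2^{10}$. Split the horizon into $K$ equal *phases*, so that each run has $\kappa$ phases. Split the first $JD$ coordinates of $w$ into *blocks* $w^{(1)},\dots,w^{(J)}\in\mathbb R^D$.

Let $p=\lceil16\ln Q\rceil$. Fix unit vectors $\theta_1,\dots,\theta_Q\in\mathbb R^p$ with pairwise inner products at most $1/2$. They exist by Hoeffding's inequality and a union bound, applied to random normalized sign vectors. Put $D_0=\kappa+(\kappa+1)p$.

The assumption on $d$ gives $B\le d^2$, so $p=O(\log d)$. For $C$ large enough it also gives
$$D\ge\max\{4D_0,\ K,\ \log(d+1)\},\qquad JD\ge d/2.\tag{7}$$

**The instance** Independently for each run and each block, draw the following independent objects:

- a Haar-distributed linear isometry $U:\mathbb R^{D_0}\to\mathbb R^D$;
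- uniform indices $q_1,\dots,q_{\kappa+1}\in[Q]$;
- uniform tables $\sigma_1,\dots,\sigma_\kappa\in\{\pm1\}^Q$.

Write $y\in\mathbb R^{D_0}$ as $(y_0,y_1,\dots,y_{\kappa+1})$, with $y_0\in\mathbb R^\kappa$ and $y_l\in\mathbb R^p$ for $l\ge1$. For $j\in[\kappa]$, let $\mathcal K_j$ be the convex set defined by
$$\|y_0\|_\infty\le1,\qquad\|y_l\|\le1\ \ (l\ge1),\qquad y_l=\theta_{q_l}\ \ (1\le l\le j),$$
$$\sigma_j(a)\,y_0(j)\ge4\langle\theta_a,y_{j+1}\rangle-3\quad\text{for all }a\in[Q].\tag{8}$$
The point $y^*$ with $y_l^*=\theta_{q_l}$ and $y_0^*(j)=\sigma_j(q_{j+1})$ lies in every $\mathcal K_j$. Indeed, for $a=q_{j+1}$ both sides of (8) equal $1$. For any other $a$, the right side is at most $-1$.

Let $\tilde U$ be $U$ with its entries rounded to the nearest multiples of $d^{-2}$. Every $y\in\mathcal K_j$ satisfies $\|y\|^2\le2\kappa+1\le d$, and $d\ge2^{12}$ by (7). Hence
$$\|(\tilde U-U)y\|\le\frac1{2\sqrt d}\le\frac1{60}.\tag{9}$$

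There is one example for each *cell* $(\tau,i)$, where $\tau$ is a phase and $i$ is a block. Suppose $\tau$ is the $j$-th phase of its run. Using the objects of that run and block, the example and its loss are
$$z_{\tau,i}=(\tau,i,\tilde U,q_1,\dots,q_j,\sigma_j),\qquad \ell(w,z_{\tau,i})=\mathrm{dist}\big(w^{(i)},\ \delta\tilde U\mathcal K_j\big),$$
where $\delta=1/(2\sqrt{J\kappa})$. Every task in phase $\tau$ is uniform on $z_{\tau,1},\dots,z_{\tau,J}$.

This loss is convex, 1-Lipschitz and $[0,2]$-valued on $\mathcal W$. The vector with blocks $\delta\tilde Uy^*$ has squared norm at most $4\kappa J\delta^2=1$, and it has zero risk throughout its run. So the sequence lies in $\mathcal P(N,0,P)$. An example takes $O(DD_0\log d+Q)=O((B/J)\log^2d)$ bits, as claimed.

**Reductions** The block labels of all sampled examples are independent of the instance. Since the BAER is a sum of expectations, we may use the same recovery labels for every $t$. Fix all these labels and the learner's seed. Let $I$ be the set of blocks in the recovery sample, so $|I|\le m$.

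Also fix an offset in $[T/K]$. Let $\hat w_\tau$ be the model recovered for the task at that offset in phase $\tau$, and put $x_{\tau,i}=\hat w_\tau^{(i)}/\delta$. It suffices to bound the average risk of these $K$ models for every such choice. Only the instance is now random.

The *descriptor* of a state consists of its bit string and the list of cells of its buffered examples. By (7), $KJ\le d$, and the number of descriptors is at most
$$2^B(KJ+1)^n\le2^{B+nD}\le2^{2B}.$$
For a descriptor $\zeta$, let $X(\zeta)$ be the union of $I$ and the blocks named in $\zeta$. Then $|X(\zeta)|\le m+n=J/16$.

Consider a cell $(\tau,i)$, with $j,U,q,\sigma$ as above and $x=x_{\tau,i}$. Its *guess* $g_{\tau,i}\in\{\pm1\}$ is the sign of $(U^\top x)_0(j)$, with zero counted as positive. We call the cell:

- **accurate** if $\mathrm{dist}(x,U\mathcal K_j)\le1/30$;
- **wrong** if $g_{\tau,i}\ne\sigma_j(q_{j+1})$;
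- **dated** if $\|x-Uy\|\le1/30$ for some $y$ with $y_l=\theta_{q_l}$ for $1\le l\le j$ and $\langle\theta_{q_{j+1}},y_{j+1}\rangle\le4/5$.

An accurate and wrong cell is dated. To see this, take $y\in\mathcal K_j$ with $\|x-Uy\|\le1/30$. A wrong guess implies $\sigma_j(q_{j+1})y_0(j)\le1/30$. Then (8) gives $\langle\theta_{q_{j+1}},y_{j+1}\rangle\le(3+1/30)/4<4/5$.

**Lemma B.3** (Many guesses are wrong). *In each phase, the expected number of wrong cells is at least $7J/16$.*

*Proof.* Let $\tau$ be the $j$-th phase of its run. Write $\sigma^i$ and $q^i$ for the table $\sigma_j$ and the index $q_{j+1}$ of block $i$ in this run. Condition on the whole instance except $\sigma=(\sigma^i)_i$ and $q=(q^i)_i$.

Let $Z$ be the descriptor at the end of phase $\tau$. No example seen so far contains $q$, so $Z$ is a function of $\sigma$ alone. The state at that time is determined by $Z$ and the tables $\sigma^{X(Z)}$. Later training examples do not contain $\sigma$, and the recovery sample contains only $\sigma^I$. Therefore
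$$g_{\tau,i}=G_i\big(Z,\sigma^{X(Z)},q\big)$$
for fixed functions $G_i$ with values in $\{\pm1\}$.

Let $\bar G_i(\zeta,\sigma^{X(\zeta)},a)\in[-1,1]$ be the average of $G_i$ over $q$, subject to $q^i=a$. Define
$$Y_\zeta=\frac1Q\sum_{i\notin X(\zeta)}\sum_{a=1}^Q\bar G_i\big(\zeta,\sigma^{X(\zeta)},a\big)\,\sigma^i(a).$$
For fixed $\zeta$, the coefficients are independent of the signs that they multiply. Hoeffding's lemma gives $\mathbb Ee^{uY_\zeta}\le e^{u^2J/(2Q)}$ for all real $u$. By the sub-Gaussian maximal inequality,
$$\mathbb E\sum_{i\notin X(Z)}g_{\tau,i}\,\sigma^i(q^i)=\mathbb EY_Z\le\mathbb E\max_\zeta Y_\zeta\le\sqrt{\frac{4JB\ln2}Q}\le\frac J{16}.$$
The sum on the left has at least $15J/16$ terms. Each is $-1$ for a wrong cell and $+1$ otherwise. So the expected number of wrong cells is at least $\frac12(15J/16-J/16)$. ∎

**Lemma B.4** (Few cells are dated). *Let $Z$ be the final descriptor. The expected number of dated cells $(\tau,i)$ with $i\notin X(Z)$ is at most $KJ/8$.*

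*Proof.* Condition on all indices and tables, so that only the isometries are random.

First consider one run and one block, with deterministic points $x_1,\dots,x_\kappa\in\mathbb R^D$ in place of the outputs. We show that for every nonempty $A\subseteq[\kappa]$,
$$\Pr[\text{every }j\in A\text{ is dated}]\le2^{-(|A|-1)D/4}.\tag{10}$$
Let $E_l$ be the image under $U$ of the coordinates $y_l$, and let $j'=\max A$. For $j\in A$ with $j<j'$, define
$$H_j=(E_0\oplus E_{j+2}\oplus\dots\oplus E_{\kappa+1})^\perp,\qquad v_j=\Pi_{H_j}(x_{j'}-x_j).$$
Suppose $j$ and $j'$ are dated, with witnesses $y$ and $y'$. Then $y_l'=y_l$ for $1\le l\le j$. Also $y'_{j+1}=\theta_{q_{j+1}}$, so $\|y'_{j+1}-y_{j+1}\|\ge1/5$. Hence $\Pi_{H_j}U(y'-y)$ lies in $E_{j+1}$, has norm at least $1/5$, and is within $1/15$ of $v_j$. In particular $\|v_j\|\ge2/15$, and the event
$$\Gamma_j=\big\{v_j\ne0,\ \ \mathrm{dist}(v_j,E_{j+1})\le\|v_j\|/2\big\}$$
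occurs.

Condition on $E_0,E_{j+2},\dots,E_{\kappa+1}$. This fixes $v_j$ and all events $\Gamma_l$ with $l>j$. The subspace $E_{j+1}$ remains uniform among the $p$-dimensional subspaces of $H_j$. Write $D'=\dim H_j\ge D-D_0+p$. By rotation invariance, the conditional probability of $\Gamma_j$ is at most
$$\Pr\big[\chi_p^2\ge3\chi^2_{D'-p}\big]\le\mathbb Ee^{(\chi_p^2-3\chi_{D'-p}^2)/4}=2^{p/2}(5/2)^{-(D'-p)/2}\le2^{-D/4}.$$
Here the two chi-squared variables are independent, and we used $D'-2p\ge D/2$. Multiplying these bounds in decreasing order of $j$ proves (10).

Let $M$ be the number of dated indices in this run and block. Summing (10) over subsets gives
$$\mathbb E\,2^{DM/4}\le2^{\kappa+D/4}.\tag{11}$$

Now fix a descriptor $\zeta$. Run recovery from the state that $\zeta$ names, whether or not the learner reaches that state. The resulting outputs depend only on the isometries of the blocks in $X(\zeta)$. Let $M_\zeta$ count their dated cells outside $X(\zeta)$.

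Condition on those isometries. The outputs become deterministic, and the remaining isometries are independent and Haar-distributed. So (11) gives
$$\mathbb E\,2^{DM_\zeta/4}\le2^{RJ(\kappa+D/4)}.$$
Summing over descriptors and applying Jensen's inequality,
$$\frac D4\,\mathbb E\max_\zeta M_\zeta\le2B+KJ+\frac{RJD}4.$$
Finally, by (7) and the choice of $K$,
$$\frac{\mathbb EM_Z}{KJ}\le\frac{8B}{KJD}+\frac4D+\frac1\kappa\le\frac1{64}+2^{-10}+2^{-10}<\frac18.\qquad∎$$

*Proof of Proposition B.2.* Let $Z$ be the final descriptor. Every wrong cell is inaccurate, or has its block in $X(Z)$, or is dated with its block outside $X(Z)$. By Lemmas B.3 and B.4, the expected fraction of inaccurate cells is at least
$$\frac7{16}-\frac1{16}-\frac18=\frac14.$$
By (9), an inaccurate cell has loss at least $\delta/60$. The average risk of the $K$ recovered models equals the average loss over cells, and the optimal risks are zero. Hence the expected BAER is at least
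$$\frac\delta{240}=\frac1{480}\sqrt{\frac R{JK}}\ge c\sqrt{\frac{Rd}{(m+n)B}}.$$
The size of the training samples was never used. ∎

### B.3 Proof of the lower bound in Theorem 5.1

Since $n_{\rm eff}\ge m$, Lemma B.1 gives $\mathcal E\ge V/(4\sqrt m)$. For the second term there are two cases.

If $mT\le2^{11}(m+n)B/d$, then $mT\le2^{11}n_{\rm eff}\le d/4$. Lemma B.1 gives $\mathcal E\ge c\sqrt{R/n_{\rm eff}}$.

Otherwise $n_{\rm eff}=(m+n)B/d$ and $T>2^{11}B/d$. As $B\ge Nd\ge Rd$, Proposition B.2 gives the same bound.

We conclude using $R\ge(1+P)/4$ and the fact that the maximum of two bounds is at least their average. ∎

## C Missing proofs in Section 6

### C.1 Proof of Theorem 6.1

For the upper bound, store $n=\lfloor B/(2s)\rfloor$ examples in half of the memory and use the other half for checkpoints. The layout of the buffer in Algorithm 1 is determined by the seed and the time, so it costs no further bits. We have $m+n\ge(m+B/s)/3$. Also $n\le n_s\le d$, so $\lambda=O(\log d)$. The upper bound of Theorem 5.1 now gives the claim.

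For the lower bound, apply Proposition B.2 with $R=1$ and buffer size $n'=\lceil C_1B\log^2d/s\rceil$. Its assumptions hold because $(m+n')B/d=O(n_s\log^2d)$ and $n_s\ge B/d$. Its examples take at most $s$ bits. A learner with $B$ bits and no buffer is in particular an $(n',B)$-learner. Its worst-case BAER is therefore at least $c/(\sqrt{n_s}\log d)$. ∎

### C.2 Proof of Theorem 6.2

Every loss in Appendix B is the distance to a closed convex subset of $\mathbb R^d$, and every task there has zero optimal risk. Half the square of such a distance is nonnegative, convex and 1-smooth. Replacing $\ell$ by $\ell^2/2$ and applying Jensen's inequality proves the lower bound.

For the upper bound, run Algorithm 1 with $\gamma=m/4$. Since $\mathcal L_t^*=0$, smoothness implies that the losses are almost surely at most $2$ on $\mathcal W$. In the notation of Lemma A.1, let
$$g=\mathbb E[\mathcal L_t(w)-\mathcal L_S(w)]=\mathbb E[\ell(w',z)-\ell(w,z)].$$
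Inequalities (1) and (2) use only convexity. Taking expectations in (2) gives $\mathbb E\|w-w'\|^2\le g/2$.

A nonnegative 1-smooth function on $\mathbb R^d$ satisfies $\|\nabla\ell\|^2\le2\ell$. Hence
$$\ell(w',z)-\ell(w,z)\le\sqrt{2\ell(w,z)}\,\|w'-w\|+\tfrac12\|w'-w\|^2\le\ell(w,z)+\|w'-w\|^2.$$
It follows that $g\le\mathbb E\mathcal L_S(w)+g/2$, and so $\mathbb E\mathcal L_t(w)\le3\,\mathbb E\mathcal L_S(w)$.

Combining this with (1) gives
$$2\gamma\,\mathbb E\mathcal L_t(w)\le3h_t(\phi),\qquad h_t(\phi)\le3\big(\|\phi-w_t^*\|^2-\mathbb E\|w-w_t^*\|^2\big).$$
By the second inequality, Lemma A.1(c) holds with $h_t/3$ in place of $h_t$ and with $\xi=0$. Part (b) also holds for $h_t/3$. The derivation of (6) therefore bounds the average of $h_t/3$ at the checkpoints by $16H^2$. The first inequality then gives $\mathrm{BAER}\le288H^2/m$, and (5) completes the proof. ∎
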